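\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rn}{\hat{\mathcal{R}}_n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\cb}{\check\beta}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{Logistic entropy clustering is minimax optimal\\ at every separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Entropy clustering selects the linear classifier whose logistic probabilities are the least uncertain on unlabelled data. For a balanced mixture of $\mathcal N(a,I_d)$ and $\mathcal N(-a,I_d)$ with an $s$-sparse vector $a$, Genetay, Saumard and Coulaud proved an oracle inequality for the $\ell_1$-penalized minimizer over a ball of radius $R$. It requires one particular $R$ and a large enough $\nm a_2$, loses three logarithmic factors, and has a prefactor larger than $e^{R\nm a_2}$ in order of magnitude. We remove these restrictions by penalizing the \emph{logarithm} of the empirical entropy, which amounts to a data-driven choice of the regularization parameter. For every $R>0$, $a\neq0$ and sample size $n$, the direction of $a$ is then estimated with squared error of order at most $(1+\nm a_2^2)\nm a_2^{-4}\,s\log(ed/s)/n$, and the exponential prefactor of the excess risk becomes $e^{-R\nm a_2}$. We give matching lower bounds and show that the original tuning cannot reach these rates. For bounded $\nm a_2$, we also prove that the estimator recovers the support of $a$ exactly, under a signal condition of optimal order.

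\section{Introduction}

A soft clustering attaches to each point of the sample space a probability distribution on the labels. One way to build it is to fit a mixture to the data. The discriminative way is to parametrize the label probabilities directly, for instance by a logistic function, and to choose the parameter that makes the labels as certain as possible. Measuring uncertainty by entropy gives a criterion that is common in semi-supervised learning~\cite{GB} and in clustering~\cite{GKP}, and related criteria are used with sparsity penalties to select variables~\cite{Ohl}.

Little is known about the statistical accuracy of these methods. Genetay, Saumard and Coulaud~\cite{GSC} studied the balanced mixture of $\mathcal N(\pm a,I_d)$, with $a$ having $s$ nonzero coordinates, and minimized the empirical logistic entropy plus an $\ell_1$ penalty over a Euclidean ball of radius $R$. For $R\approx1.274$ and $\nm a_2\ge2R$, their Theorem~6 gives the rate
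\begin{equation}\label{eq:old}
\frac{s\,\log d\,\log^2n\,\log(d\vee n)}{n}
\end{equation}
for the excess risk, with a prefactor of order at least $\nm a_2^2e^{R\nm a_2}$. It also bounds the $\ell_1$ mass of the estimator outside the support of $a$. We know of no later improvement of this result. It says nothing about overlapping clusters, and it deteriorates exponentially fast as the clusters move apart, although the problem then becomes easier. The related analysis of self-training in~\cite{Frei} concerns a non-sparse model, with a separation of constant order and a warm start.

Much more is known for methods designed for the mixture model. Sparse clustering and feature selection are studied in~\cite{ASW,VAC}. The EM algorithm of~\cite{CMZ} attains the rate $s\log d/n$, even with an unknown covariance, given a good initial point and a separation of constant order. The polynomial-time method of~\cite{LWB} has the optimal misclustering exponent for large separations, under a sample size condition that is quadratic in $s$. For $\ell_1$-penalized likelihood with bounded means, \cite{PRH} obtains the rate $s\log(nd)/n$ in squared Hellinger distance. The benchmark dependence on the separation is $(1+\nm a_2^2)/\nm a_2^4$, which is familiar from sparse principal component analysis~\cite{VL} and from the non-sparse mixture~\cite{WZ}.

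We prove that entropy minimization attains this benchmark, with the optimal factor $s\log(ed/s)/n$. A single estimator, which uses neither $s$ nor $\nm a_2$, does so with no condition linking $n$, $d$, $s$ and $\nm a_2$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}). We also show that an exponential prefactor is unavoidable with the tuning of~\cite{GSC} (Proposition~\ref{prop:fail}), and we strengthen the bound on the mass outside the support to exact variable selection (Theorem~\ref{thm:support}).

Two observations drive the proofs. First, the risk need not be locally convex, because the curvature of the constraint already gives quadratic growth. Second, for large separations the risk and its fluctuations are both exponentially small, so they should be compared on a logarithmic scale. Transforming a risk to make the tuning scale-free is the idea of the square-root Lasso~\cite{BCW}; see also~\cite{GSvC}. Our treatment of the Slope penalty~\cite{Slope} and of the factor $\log(ed/s)$ follows~\cite{BLT}. As in~\cite{GSC}, the estimator solves a nonconvex problem, and we make no claim about its computation.

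\section{Notations and definitions}\label{sec:not}

Let $a\in\RR^d\setminus\{0\}$. We observe $X^{(i)}=\varepsilon_iZ_i$ for $1\le i\le n$, where $Z_i=a+\xi_i$, the $\xi_i$ are $\mathcal N(0,I_d)$, the $\varepsilon_i$ are uniform signs, and all these variables are independent. We write $P_a$ for the law of $X^{(1)}$, $N$ for a standard real Gaussian variable and $\Phi^c$ for its tail function. Set
\[
\theta:=\nm a_2,\qquad u:=a/\theta,\qquad \kappa:=\theta\wedge\theta^2 .
\]

The entropy of a Bernoulli variable with parameter $1/(1+e^t)$ is
\[
\rho(t):=\log(1+e^{-t})+\frac{t}{1+e^{t}} .
\]
This function is even, so the risk and the empirical risk are
\[
\cR(\beta):=\E\rho(\beta^\top Z_1),\qquad
\Rn(\beta):=\frac1n\sum_{i=1}^n\rho(\beta^\top X^{(i)})=\frac1n\sum_{i=1}^n\rho(\beta^\top Z_i).
\]
We put $\ell:=\log\rho$ and $\psi:=-\ell'$. Fix any $R>0$ and let $B:=\{\beta:\nm\beta_2\le R\}$, $\beta_0:=Ru$ and $\cR_0:=\cR(\beta_0)$. The \emph{logarithmic excess risk} and the excess risk are
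\[
\cL(\beta):=\log\frac{\cR(\beta)}{\cR_0},\qquad
\cE(\beta):=\cR(\beta)-\cR_0=\cR_0\big(e^{\cL(\beta)}-1\big).
\]
The vectors $\beta$ and $-\beta$ define the same clustering, and all our criteria are even. Whenever we compare a vector with $\beta_0$, we take its representative in $B^+:=\{\beta\in B:u^\top\beta\ge0\}$. In other words, distances are measured up to sign.

For $h\in\RR^d$, let $h_1^*\ge\dots\ge h_d^*$ be the ordered absolute values of its coordinates, and let $h^I$ be its restriction to a set $I$ of indices. Weights $\lambda_1\ge\dots\ge\lambda_d>0$ define the sorted $\ell_1$ norm
\[
\nm h_\lambda:=\sum_j\lambda_jh^*_j=\max_\pi\sum_j\lambda_j|h_{\pi(j)}|,
\]
where $\pi$ ranges over the permutations. Constant weights give a multiple of the $\ell_1$ norm. We often use the weights $\omega_j:=\sqrt{\log(ed/j)}$. Since $s!\ge(s/e)^s$,
\begin{equation}\label{eq:omega}
\sum_{j\le s}\omega_j^2\le2s\omega_s^2 .
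\end{equation}

Finally, we fix an integer $q\ge1$, which governs the confidence level. Unless otherwise stated, $c$, $C$ and their indexed versions are positive constants that depend \emph{only on $R$ and $q$}. The unindexed ones may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{Growth of the risk over a $L_2$-ball}

It is shown in~\cite{GSC} that $\pm\beta_0$ are the minimizers of $\cR$ over $B$. The next result quantifies this for every radius and every separation.

\begin{prop}\label{prop:geom}
We have $\cR_0\asymp(1+\theta)e^{-R\theta}$. For $\beta\in B^+$, let $D(\beta):=1-u^\top\beta/R\in[0,1]$. Then
\[
\nm{\beta-\beta_0}_2^2\le2R^2D(\beta)\qquad\text{and}\qquad
c\,\kappa D(\beta)\le\cL(\beta)\le C(1+\theta)D(\beta).
\]
If moreover $\nm\beta_2=R$, then $\cL(\beta)\asymp\kappa\nm{\beta-\beta_0}_2^2$.
\end{prop}

So the curvature of $\log\cR$ along the sphere is of exact order $\kappa$, and the flatness of $\cR$ for large $\theta$ is only a matter of scale. Proposition~\ref{prop:geom} replaces Theorem~4 and Lemma~5 of~\cite{GSC}, which are the origin of the conditions on $R$ and $\theta$ there.

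In~\cite{GSC} the sign is fixed by restricting $\beta$ to a random half-ball. A minimizer of an even continuous criterion over a half-ball also minimizes it over $B$, so our results cover that choice. However, the half-ball may contain points close to both $\beta_0$ and $-\beta_0$, and distances must still be taken up to sign.

\section{An optimal oracle inequality in high dimension}

Consider the estimator
\begin{equation}\label{eq:est}
\hb\in\arg\min_{\beta\in B}F(\beta),\qquad F(\beta):=\log\Rn(\beta)+\nm\beta_\lambda .
\end{equation}
By the inequality $\log y\le y-1$, the vector $\hb$ also minimizes $\Rn(\beta)+\Rn(\hb)\nm\beta_\lambda$ over $B$. With constant weights, it is therefore the estimator of~\cite{GSC} with a regularization parameter proportional to the fitted entropy. Our main result makes no assumption on $a$.

\begin{thm}\label{thm:main}
There are constants $A\ge1$ and $C$, depending only on $R$ and $q$, such that for all $n,d\ge1$, $a\ne0$ and $x\ge1$, the following holds on an event $\mathcal T$ of probability at least $1-e^{-x}-(2n)^{-q}$. For every $1\le s\le d$, all weights such that
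\[
\lambda_j\ge A\sqrt{\frac{\log(ed/j)}n}\qquad\text{for }s\le j\le d,
\]
and every $\hb\in B^+$ with $F(\hb)\le F(\beta_0)$,
\begin{equation}\label{eq:oracle}
\cL(\hb)+\kappa\nm{\hb-\beta_0}_2^2+\nm{\hb-\beta_0}_\lambda
\le C\Bigg\{\frac1\kappa\Big(\sum_{j\le s}\lambda_j^2+\frac xn\Big)+\sum_{j>s}\lambda_j\beta^*_{0,j}\Bigg\}.
\end{equation}
\end{thm}

The last sum is an approximation error, which vanishes when $a$ is $s$-sparse. In that case we obtain the following rates, where
\[
\Delta:=\frac{s\log(ed/s)}n .
\]

\begin{cor}\label{cor:rates}
Assume that $a$ is $s$-sparse. Take $\lambda_j=A\omega_j/\sqrt n$ for all $j$ (Slope), or $\lambda_j=A\omega_s/\sqrt n$ for all $j$ (Lasso). With probability at least $1-(s/(ed))^s-(2n)^{-q}$, the estimator \eqref{eq:est} satisfies
\[
\cL(\hb)\le C\frac\Delta\kappa,\qquad
\nm{\hb-\beta_0}_2^2\le C\,\frac{1+\theta^2}{\theta^4}\,\frac{s\log(ed/s)}n,
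\]
and, for the Lasso, $\nm{\hb-\beta_0}_1\le C\sqrt{s\Delta}/\kappa$. If $\Delta\le\kappa$, then on the same event
\begin{equation}\label{eq:new}
\cE(\hb)\le C\,(1+\theta^{-2})\,e^{-R\theta}\,\frac{s\log(ed/s)}n .
\end{equation}
\end{cor}

Compared with \eqref{eq:old}, the bound \eqref{eq:new} has no factor $\log^2n\log(d\vee n)$, has $\log(ed/s)$ in place of $\log d$, and has the opposite sign in the exponent of its prefactor. The Slope weights involve neither $s$ nor $\theta$. The sample size may be much smaller than $s$, provided $\theta$ is large.

The corollary also controls the clustering error. Up to a swap of the labels, the rule $\mathrm{sign}(\hb^\top\cdot)$ mislabels a new point with probability at most $\Phi^c(\theta(1-D(\hb)))$. The Gaussian hazard rate at $t\ge0$ is at most $1+t$~\cite{Birn}, and $D(\hb)\le C\Delta/\kappa^2$. Hence, uniformly over $\theta\ge1$, this probability is at most $e^{C\Delta}$ times the Bayes error $\Phi^c(\theta)$.

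No estimator has better rates than those of Corollary~\ref{cor:rates}. The proof of the next result follows the usual Fano scheme, as in~\cite{ASW,VL,WZ}.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $2\le s\le d$ and $\theta>0$.
\begin{enumerate}
\item[(i)] For every estimator $\bar\beta$ with values in $B$, there is an $s$-sparse $a$ of norm $\theta$ such that, with probability at least $1/7$,
\[
\nm{\bar\beta-\beta_0}_2^2\ge c\Big(1\wedge\frac\Delta{\kappa^2}\Big),\qquad
\frac{\cE(\bar\beta)}{\cR_0}\ge\cL(\bar\beta)\ge c\Big(\kappa\wedge\frac\Delta\kappa\Big).
\]
\item[(ii)] Let $s<d$ and $\nu>0$ satisfy $\nu^2\le\frac1s\wedge\frac{\log(d-s+1)}{2n\kappa^2}$. Every estimator of the support is wrong with probability at least $1/7$ for some $a$ of norm $\theta$ whose support $S$ has size $s$ and satisfies $\min_{j\in S}|u_j|\ge\nu$.
\end{enumerate}
\end{thm}

The bounds on $\cL$, $\cE$ and the Euclidean error in Corollary~\ref{cor:rates} are thus optimal whenever $\Delta\le\kappa^2$. Outside this range, consistent estimation of the direction is impossible. Theorem~\ref{thm:main} also applies to a minimizer of $F$ over the sphere $\nm\beta_2=R$, on which $\cL\le C\kappa$. That variant attains the minimax rate $\kappa\wedge(\Delta/\kappa)$ for all $n$, $\theta$ and $2\le s\le d$.

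Let us now return to the criterion of~\cite{GSC} with a deterministic parameter $\tau>0$:
\begin{equation}\label{eq:plain}
\cb\in\arg\min_{\beta\in B}\big\{\Rn(\beta)+\tau\nm\beta_1\big\}.
\end{equation}

\begin{cor}\label{cor:plain}
There is a constant $A'$, depending only on $R$ and $q$, such that if $a$ is $s$-sparse and $\tau\ge A'\cR_0\sqrt{\log(ed/s)/n}$, then with the probability given in Corollary~\ref{cor:rates},
\[
\cR_0\,\cL(\cb)+\tau\nm{\cb-\beta_0}_1\le C\frac{s\tau^2}{\kappa\cR_0}.
\]
If $s\tau^2\le\kappa\cR_0^2$, the term $\cR_0\cL(\cb)$ may be replaced by $\cE(\cb)$.
\end{cor}

The right parameter is therefore proportional to the unknown number $\cR_0$, which is exponentially small in $\theta$. A parameter that does not decay exponentially can miss the direction of $a$ altogether.

\begin{prop}\label{prop:fail}
Let $d\ge2$ and $a=\theta(4e_1+3e_2)/5$, where $(e_j)$ is the canonical basis. Assume that $\theta\ge C\sqrt{\log(2nd)}$ with $C$ large enough, and that $\tau\ge e^{-R\theta/4}$. With probability at least $1/2$, every solution $\cb$ of \eqref{eq:plain} is a multiple of $e_1$ and satisfies $\cE(\cb)\ge c\,(1\wedge\frac\tau\theta)$.
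\end{prop}

Take $d=2$ and $\theta=C\log n$. The tuning proposed in~\cite{GSC} is then $\tau=n^{-1/2+o(1)}$, and the excess risk is at least $n^{-1/2+o(1)}$. With that tuning, no bound of the form $\mathrm{poly}(\theta)\,s\tau^2$ can hold.

Our last result concerns variable selection. It is uniform as $\theta\to0$, but unlike the previous results it has constants that depend on an upper bound for $\theta$.

\begin{thm}\label{thm:support}
For each $\bar\theta>0$ there are $A_1,\delta_1>0$, depending only on $R$, $q$ and $\bar\theta$, with the following property. Let $\theta\le\bar\theta$, let $S$ be the support of $a$, let $s=|S|$ and $x\ge\log(ed)$. Use in \eqref{eq:est} the penalty $\lambda\nm\beta_1$, where
\[
A_1\sqrt{x/n}\le\lambda\le\delta_1\kappa/\sqrt s .
\]
With probability at least $1-4e^{-x}-(2n)^{-q}$, the minimizer $\hb$ is unique up to sign, and
\[
\Big\{j:|u_j|\ge\frac{\lambda}{\delta_1\kappa}\Big\}\subset\mathrm{supp}(\hb)\subset S .
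\]
\end{thm}

The quantity $\nm{\hb^{S^c}}_1$ controlled in~\cite{GSC} is thus exactly zero. If $\min_{j\in S}|u_j|\ge\lambda/(\delta_1\kappa)$, then the upper condition on $\lambda$ is automatic because $\nm u_2=1$, and $\mathrm{supp}(\hb)=S$. For $x\asymp\log(ed)$ and the smallest allowed $\lambda$, this signal condition has order $\kappa^{-1}\sqrt{\log(ed)/n}$. By Theorem~\ref{thm:lower}(ii), that order is optimal for $2\le s\le d/2$.

\section{Proofs}

The proofs do not rely on the results of~\cite{GSC}. We use two classical tools.

\emph{Contraction} \cite[Theorem 4.12]{LT}. If the $\epsilon_i$ are independent uniform signs, the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, $T\subset\RR^n$ is bounded and $p\ge1$, then the $L^p$ norm of $\sup_{t\in T}|\sum_i\epsilon_i\varphi_i(t_i)|$ is at most twice that of $\sup_{t\in T}|\sum_i\epsilon_it_i|$.

\emph{Birg\'e's lemma} \cite[Corollary 2.18]{Massart}. Let $Q_1,\dots,Q_M$, with $M\ge2$, be probabilities such that $\mathrm{KL}(Q_k,Q_1)\le\frac12\log M$ for all $k$. For disjoint events $E_1,\dots,E_M$, we have $\min_kQ_k(E_k)\le2e/(2e+1)<6/7$.

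\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
By Lemma~\ref{lem:loss}, $\ell$ is $1$-Lipschitz. Hence, for $m\in\RR$ and $0\le r\le R$,
\begin{equation}\label{eq:tilt}
\E\rho(m+rN)\asymp\rho(m),\qquad
ce^{-R|N|}\le\frac{\rho(m+rN)}{\E\rho(m+rN)}\le Ce^{R|N|}.
\end{equation}
In particular $\cR_0\asymp\rho(R\theta)\asymp(1+\theta)e^{-R\theta}$. Expanding the square gives $\nm{\beta-\beta_0}_2^2\le2R^2D(\beta)$, with equality on the sphere. Write $\beta=rv$ with $\nm v_2=1$ and $p:=u^\top v\in[0,1]$.

We first move along the sphere. For $m\ge0$, let $Y=m+RN$ and $H(m):=\E\rho(Y)$. The function $\psi$ is odd and $\E[\mathrm{sign}(Y)\mid|Y|]=\tanh(m|Y|/R^2)$, so
\begin{equation}\label{eq:ang}
-\frac{H'(m)}{H(m)}=\E\Big[\psi(|Y|)\tanh\Big(\frac{m|Y|}{R^2}\Big)\frac{\rho(Y)}{\E\rho(Y)}\Big]\asymp m\wedge1 .
\end{equation}
For the lower bound, restrict to $1\le N\le2$, where $|Y|\ge R$, and use \eqref{eq:tilt} and Lemma~\ref{lem:loss}. For the upper bound, use $\psi\le1$, together with $\tanh\le1$ if $m\ge1$, and with $\tanh y\le y$ and \eqref{eq:tilt} if $m\le1$. Integrating \eqref{eq:ang} from $R\theta p$ to $R\theta$ and using the concavity of $m\wedge1$, we get
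\begin{equation}\label{eq:sphere}
\cL(Rv)\asymp R\theta(1-p)\,\big((R\theta)\wedge1\big)\asymp\kappa(1-p).
\end{equation}
This proves the last assertion.

We next move along the ray. With $T=\theta p+N$,
\begin{equation}\label{eq:rad}
c\,r(1+\theta p)\le-\frac{d}{dr}\log\cR(rv)=\E\Big[|T|\,\psi(r|T|)\frac{\rho(rT)}{\E\rho(rT)}\Big]\le C(1+\theta).
\end{equation}
Both bounds use \eqref{eq:tilt}. For the lower one, note that on $1\le N\le2$ we have $|T|\ge1+\theta p$ and $\psi(r|T|)\ge r/(4+4R)$. Integrating from $r$ to $R$ and adding \eqref{eq:sphere} gives
\[
c\big\{\kappa(1-p)+(1+\theta p)(1-r/R)\big\}\le\cL(\beta)\le C\big\{\kappa(1-p)+(1+\theta)(1-r/R)\big\}.
\]
To conclude, use $\kappa\le\theta$ and $D(\beta)=(1-p)+p(1-r/R)\ge(1-p)\vee(1-r/R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal T$, $c_*$ and $C_*$ be given by Proposition~\ref{prop:key} below, and set $A:=1\vee2C_*$. Write $h=\hb-\beta_0$, $\Lambda^2=\sum_{j\le s}\lambda_j^2$ and $\sigma=\sum_{j>s}\lambda_j\beta_{0,j}^*$. On $\mathcal T$, the inequality $F(\hb)\le F(\beta_0)$ yields
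\begin{equation}\label{eq:basic}
c_*\cL(\hb)\le\nm{\beta_0}_\lambda-\nm{\hb}_\lambda+\frac{C_*}{\sqrt n}\nm h_\omega+\frac{C_*x}{n\kappa}.
\end{equation}
We have $C_*\omega_j/\sqrt n\le\lambda_j/2$ for $j\ge s$. Splitting $\nm h_\omega$ at the index $s$, and using the Cauchy--Schwarz inequality and \eqref{eq:omega},
\[
\frac{C_*}{\sqrt n}\nm h_\omega\le\frac{\lambda_s}2\sqrt{2s}\,\nm h_2+\frac12\nm h_\lambda\le\Lambda\nm h_2+\frac12\nm h_\lambda .
\]
Relabel the coordinates so that $|\beta_{0,j}|=\beta_{0,j}^*$, and let $I=\{1,\dots,s\}$. Let $\nm\cdot'$ be the sorted norm on $\RR^{d-s}$ with weights $\lambda_{s+1},\dots,\lambda_d$. Then
\[
\nm{\beta_0}_\lambda=\sum_{j\le s}\lambda_j|\beta_{0,j}|+\sigma,\qquad
\nm\hb_\lambda\ge\sum_{j\le s}\lambda_j|\hb_j|+\nm{\hb^{I^c}}'\ge\sum_{j\le s}\lambda_j|\hb_j|+\nm{h^{I^c}}'-\sigma .
\]
Also $\nm{h^{I^c}}'\ge\sum_{j>s}\lambda_jh_j^*\ge\nm h_\lambda-\Lambda\nm h_2$. Therefore $\nm{\beta_0}_\lambda-\nm\hb_\lambda\le2\Lambda\nm h_2-\nm h_\lambda+2\sigma$, and \eqref{eq:basic} becomes
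\[
c_*\cL(\hb)+\frac12\nm h_\lambda\le3\Lambda\nm h_2+2\sigma+\frac{C_*x}{n\kappa}.
\]
By Proposition~\ref{prop:geom}, $\kappa\nm h_2^2\le C\cL(\hb)$. Hence $3\Lambda\nm h_2\le\frac{c_*}2\cL(\hb)+C\Lambda^2/\kappa$, and \eqref{eq:oracle} follows.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:rates} and \ref{cor:plain}]
Apply Theorem~\ref{thm:main} with $x=s\omega_s^2=n\Delta$. For both choices of weights, $\sum_{j\le s}\lambda_j^2\le2A^2\Delta$. Since $\kappa^2\asymp\theta^4/(1+\theta^2)$, this gives the bounds on $\cL$ and on the distances. If $\Delta\le\kappa$, then $\cL(\hb)\le C$, so $\cE(\hb)\le C\cR_0\cL(\hb)$. As $\cR_0/\kappa\asymp(1+\theta^{-2})e^{-R\theta}$, we get \eqref{eq:new}.

For Corollary~\ref{cor:plain}, take the constant weights $\lambda_j=\tau/\Rn(\beta_0)$. They are random, which is allowed because $\mathcal T$ does not depend on the weights. We have
\[
\log\frac{\Rn(\cb)}{\Rn(\beta_0)}\le\frac{\Rn(\cb)-\Rn(\beta_0)}{\Rn(\beta_0)}\le\nm{\beta_0}_\lambda-\nm\cb_\lambda,
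\]
that is, $F(\cb)\le F(\beta_0)$. On $\mathcal T$ we have $\Rn(\beta_0)\asymp\cR_0$ by Proposition~\ref{prop:key}. So the weights are admissible if $A'$ is large, and \eqref{eq:oracle} gives the result. If $s\tau^2\le\kappa\cR_0^2$, then $\cL(\cb)\le C$ and $\cE(\cb)\le C\cR_0\cL(\cb)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The density of $P_a$ with respect to $\mathcal N(0,I_d)$ is $y\mapsto e^{-\theta^2/2}\cosh(a^\top y)$. Let $\phi(m):=\E\log\cosh(m+\theta N)$. Then $\phi'(0)=0$, $0\le\phi''\le1$ and $|\phi'|\le1$. For unit vectors $u,u'$, it follows that
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_{\theta u},P_{\theta u'})=\phi(\theta^2)-\phi(\theta^2u^\top u')\le(\theta^2\wedge1)\,\theta^2(1-u^\top u')=\frac{\kappa^2}2\nm{u-u'}_2^2 .
\end{equation}

(i) Put $k=s-1$ and $m=d-1$. Let $\mathcal V$ be the set of vectors of $\{0,\pm k^{-1/2}\}^m$ with exactly $k$ nonzero coordinates. Fix $v\in\mathcal V$ and draw $v'$ uniformly in $\mathcal V$. By a union bound, the two supports share at least $k/2$ indices with probability at most $2^k(k/m)^{k/2}$. Given the supports, Hoeffding's inequality bounds the probability of $v^\top v'>1/2$ by $e^{-k/8}$. So
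\[
\PP(v^\top v'>1/2)\le e^{-k/8}\big(1\wedge(4k/m)^{k/2}\big).
\]
A maximal subset $\mathcal V_0$ of $\mathcal V$ with pairwise inner products at most $1/2$ has cardinality $M$ at least the inverse of this bound. Hence $M\ge2$ and $\log M\ge ck\log(em/k)\ge cn\Delta$.

Let $\nu^2=\frac12\wedge\frac{\log M}{4n\kappa^2}$ and $u_v=(\sqrt{1-\nu^2},\nu v)$ for $v\in\mathcal V_0$. These are $s$-sparse unit vectors with nonnegative inner products. Their mutual distances, even up to sign, lie in $[\nu,2\nu]$. By \eqref{eq:KL}, the divergences between the laws of the samples are at most $2n\kappa^2\nu^2\le\frac12\log M$. Apply Birg\'e's lemma to the disjoint events $\{\min_\pm\nm{\bar\beta\pm Ru_v}_2<R\nu/2\}$. This gives the first bound, and Proposition~\ref{prop:geom} gives the second.

(ii) Let $v=(s-1)^{-1/2}(e_1+\dots+e_{s-1})$ and consider the $d-s+1$ directions $\sqrt{1-\nu^2}\,v+\nu e_j$ for $s\le j\le d$. They have distinct supports, and their nonzero coordinates are at least $\nu$. By \eqref{eq:KL}, the divergences are at most $n\kappa^2\nu^2\le\frac12\log(d-s+1)$, so Birg\'e's lemma applies.
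\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
By a union bound and Markov's inequality, with probability at least $1/2$ we have $\max_{i,j}|\xi_{ij}|<\theta/10$ and $\frac1n\sum_ie^{R|\xi_{i1}|}\le C$. Then $|Z_{ij}|<0.7\,\theta<Z_{i1}<\theta$ for all $i$ and all $j\ge2$.

Let $t=\nm\cb_1$. Comparing $\cb$ with $Re_1/2$ gives $\tau t\le\rho(0.35R\theta)+\tau R/2\le\tau R$, because $\theta$ is large. So $te_1\in B$, and this vector has the same penalty as $\cb$. If $\cb$ were not a multiple of $e_1$, we would have $|\cb^\top Z_i|<tZ_{i1}$ for all $i$, and $te_1$ would have a strictly smaller empirical risk. Hence $\cb=\pm te_1$.

If $t=0$, then $\cR(\cb)=\log2$. If $t>0$, the derivative of the criterion along $e_1$ at $te_1$ is nonpositive. With Lemma~\ref{lem:loss} and \eqref{eq:tilt}, this gives
\[
\tau\le\frac1n\sum_iZ_{i1}|\rho'(tZ_{i1})|\le\theta\,\Rn(\cb)\le C\theta\rho(ta_1)\le C\theta\,\cR(\cb).
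\]
In both cases $\cR(\cb)\ge c(1\wedge\frac\tau\theta)$. For large $\theta$, the value $\cR_0\le C(1+\theta)e^{-R\theta}$ is less than half of this bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
We use the primal--dual witness method~\cite{W,LW}, with the curvature of the sphere in place of strong convexity. In this proof $c$ and $C$ may also depend on $\bar\theta$, but not on $A_1$ or $\delta_1$. Thus $\cR_0\ge c$ and $\kappa\le\theta^2\le C\kappa$. We take $A_1\ge A$ large and $\delta_1$ small, and we set $\delta:=\sqrt s\lambda/\kappa\le\delta_1$. Note that $\sqrt{sx/n}\le\delta\kappa\le1$.

\emph{Step 1: the events.} For each $j$, let $\beta^{(j)}$ be a measurable minimizer of $F$ among the vectors of $B^+$ supported in $S\setminus\{j\}$, chosen as a function of the coordinates of the $Z_i$ in that set. For $j\notin S$, use one common minimizer $\tb$. Since $\beta^{(j)}$ is independent of $(\xi_{ij})_i$, the variable
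\[
\zeta_j:=\frac1n\sum_i\rho'(Z_i^\top\beta^{(j)})\,\xi_{ij}
\]
is conditionally a centered Gaussian of variance at most $1/n$. So $\max_j|\zeta_j|\le2\sqrt{x/n}\le2\lambda/A_1$ outside an event of probability at most $2de^{-2x}\le e^{-x}$.

Let $\Theta:=\{\beta\in B:\nm\beta_1\le2R\sqrt s\}$. Apply Lemma~\ref{lem:process} with $V_i=Z_i$, $f_i=\rho'/n$, $w_i=1/n$, $L^2=1+\bar\theta^2$ and $\gamma=\sqrt x$. Since $\nm\beta_\omega\le\sqrt x\nm\beta_1$, outside an event of probability at most $e^{-x}$ we have
\begin{equation}\label{eq:first}
\sup_{\beta\in\Theta}\Big|\frac1n\sum_i\rho'(\beta^\top Z_i)-\E\rho'(\beta^\top Z_1)\Big|\le C\delta\kappa .
\end{equation}
We work on these two events, on $\mathcal T$, and on the event of Lemma~\ref{lem:hess}.

\emph{Step 2: the minimizers lie on the sphere.} Let $\hb\in B^+$ be any global minimizer, and let $\beta\in\{\hb,\tb\}$. Since $F(\beta)\le F(\beta_0)$, Theorem~\ref{thm:main} gives
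\begin{equation}\label{eq:loc}
\nm{\beta-\beta_0}_2\le C\delta,\qquad\nm{\beta-\beta_0}_1\le C\delta\sqrt s .
\end{equation}
So $\beta\in\Theta$ and $u^\top\beta\ge R/2$. The function $V:=\Rn-\cR$ and its gradient vanish at $0$. Integrating the bound of Lemma~\ref{lem:hess} along $[0,\beta]$ gives
\begin{equation}\label{eq:V}
|V(\beta)|+|\beta^\top\nabla V(\beta)|\le C\delta\kappa .
\end{equation}
Thus $c\le\Rn(\beta)\le1$, and $\beta^\top\nabla\Rn(\beta)\le-c$ by \eqref{eq:rad}. As $\lambda\nm\beta_1\le2R\delta\kappa$, the map $t\mapsto F(t\beta)$ has a negative derivative at $1$. This forces $\nm\beta_2=R$.

\emph{Step 3: $\hb=\tb$.} Put $\tilde\lambda=\lambda\Rn(\tb)\in[c\lambda,\lambda]$. By optimality of $\tb$, there are $\mu\ge0$ and a subgradient $z\in\RR^S$ of the $\ell_1$ norm at $\tb$ such that
\begin{equation}\label{eq:kkt}
\partial_j\Rn(\tb)+\tilde\lambda z_j+\mu\tb_j=0\qquad\text{for }j\in S .
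\end{equation}
For $j\notin S$ we have $|\partial_j\Rn(\tb)|=|\zeta_j|\le\tilde\lambda/2$, since $A_1$ is large.

Let $h=\hb-\tb$, $b=\nm{h^{S^c}}_1$ and $y=\nm\hb_1-\nm\tb_1\ge z^\top h^S+b$. Both vectors lie on the sphere, so $\tb^\top h=-\nm h_2^2/2$. Therefore
\[
\nabla\Rn(\tb)^\top h+\tilde\lambda y\ge\frac\mu2\nm h_2^2+\frac{\tilde\lambda}2b .
\]
On the other hand, $\lambda|y|\le\lambda\nm h_1\le1$ by \eqref{eq:loc}, so $F(\hb)\le F(\tb)$ implies
\[
\Rn(\hb)\le\Rn(\tb)e^{-\lambda y}\le\Rn(\tb)-\tilde\lambda y+\lambda^2\nm h_1^2 .
\]
Let $\mathcal D_n:=\Rn(\hb)-\Rn(\tb)-\nabla\Rn(\tb)^\top h$, and let $\mathcal D$ be the same expression with $\cR$ in place of $\Rn$. The last two displays give
\begin{equation}\label{eq:breg}
\mathcal D_n+\frac\mu2\nm h_2^2+\frac{\tilde\lambda}2b\le\lambda^2\nm h_1^2\le\delta\kappa\frac{\nm h_1^2}s .
\end{equation}

We now pass to population quantities. By Lemma~\ref{lem:hess} and the convexity of $\Theta$, we have $|\mathcal D_n-\mathcal D|\le C\delta\kappa(\nm h_2^2+\nm h_1^2/s)$. Multiplying \eqref{eq:kkt} by $\tb_j$, summing and using \eqref{eq:V}, we get $\mu\ge\mu_0-C\delta\kappa$, where $\mu_0:=-\tb^\top\nabla\cR(\tb)/R^2$. Also $b\le C\delta\sqrt s$ by \eqref{eq:loc}, so
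\[
\delta\kappa\nm h_1^2/s\le2\delta\kappa\nm h_2^2+2\delta\kappa b^2/s\le2\delta\kappa\nm h_2^2+C\delta\lambda b .
\]
Hence \eqref{eq:breg} implies
\begin{equation}\label{eq:breg2}
\mathcal D+\frac{\mu_0}2\nm h_2^2+c\lambda b\le C\delta\big(\kappa\nm h_2^2+\lambda b\big).
\end{equation}

Let $m=a^\top\tb\ge R\theta/2$, and let $H$ be as in \eqref{eq:ang}. Gaussian integration by parts gives $\nabla\cR(\tb)=H'(m)a+H''(m)\tb$. The terms in $H''(m)$ cancel in the following sum:
\[
\mathcal D+\frac{\mu_0}2\nm h_2^2=\big[H(m+a^\top h)-H(m)-H'(m)a^\top h\big]-\frac{mH'(m)}{2R^2}\nm h_2^2 .
\]
By $|H''|\le1$ and \eqref{eq:ang}, this is at least $c\kappa\nm h_2^2-(a^\top h)^2/2$. Since $(\hb+\tb)^\top h=0$, \eqref{eq:loc} gives
\[
|a^\top h|=\frac\theta R\Big|\Big(\beta_0-\frac{\hb+\tb}2\Big)^\top h\Big|\le C\theta\delta\nm h_2 .
\]
For small $\delta_1$, the left side of \eqref{eq:breg2} is thus at least $c(\kappa\nm h_2^2+\lambda b)$, which forces $h=0$. This proves uniqueness and the inclusion $\mathrm{supp}(\hb)\subset S$.

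\emph{Step 4: large coordinates are selected.} Suppose that $j\in S$ and $\tb_j=0$. Then $F(\beta^{(j)})\le F(\tb)$, so $\beta^{(j)}=\tb$ by uniqueness. By \eqref{eq:kkt},
\[
\lambda\ge|\partial_j\Rn(\tb)|=\Big|\frac{a_j}n\sum_i\rho'(\tb^\top Z_i)+\zeta_j\Big| .
\]
By \eqref{eq:first} and \eqref{eq:ang}, $|\frac1n\sum_i\rho'(\tb^\top Z_i)|\ge|H'(m)|-C\delta\kappa\ge c\theta$. Hence $\kappa|u_j|\le\theta|a_j|\le C\lambda<\lambda/\delta_1$.
\end{proof}

\subsection{Auxiliary results}

The following proposition is the core of the paper. It bounds the empirical logarithmic excess risk $\cL_n(\beta):=\log(\Rn(\beta)/\Rn(\beta_0))$ from below, with constants that do not depend on $a$.

\begin{prop}\label{prop:key}
There are constants $c_*,C_*$ such that, for every $x\ge1$, the following holds on an event $\mathcal T$ of probability at least $1-e^{-x}-(2n)^{-q}$. We have $\Rn(\beta_0)\asymp\cR_0$, and for all $\beta\in B^+$,
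\[
\cL_n(\beta)\ge c_*\cL(\beta)-C_*\Big(\frac{\nm{\beta-\beta_0}_\omega}{\sqrt n}+\frac x{n\kappa}\Big).
\]
\end{prop}

\begin{proof}
Let $\eta>0$ be a constant to be chosen at the end; no other constant below depends on it. Write $h=\beta-\beta_0$, $D=D(\beta)$, $\gamma=\eta\kappa\sqrt n$ and
\[
J:=\frac1{\sqrt n}\Big(\nm h_\omega+\gamma\nm h_2^2+\frac x\gamma\Big)=\frac{\nm h_\omega}{\sqrt n}+\eta\kappa\nm h_2^2+\frac x{\eta n\kappa}.
\]
We will prove that
\begin{equation}\label{eq:goal}
\cL_n(\beta)\ge c\cL(\beta)-CJ\qquad\text{for all }\beta\in B^+ .
\end{equation}
Since $\kappa\nm h_2^2\le C\cL(\beta)$, the proposition then follows by taking $\eta$ small.

\emph{Step 1: reweighting the sample.} Let $g_i=u^\top\xi_i$, $W_i=\xi_i-g_iu$ and $t_i=\beta_0^\top Z_i=R(\theta+g_i)$. Define the weights $w_i=\rho(t_i)/\sum_k\rho(t_k)$. They are independent of $(W_i)_i$.

Let $Y=\frac1n\sum_ie^{(2R+1)|g_i|}$. The Marcinkiewicz--Zygmund inequality gives $\E|Y-\E Y|^{2q}\le Cn^{-q}$. So there is a constant $K$ such that $Y\le K$ with probability at least $1-(2n)^{-q}$. We have $e^{-R|g_i|}\le\rho(t_i)/\rho(R\theta)\le e^{R|g_i|}$. By the inequality between arithmetic and harmonic means, $\Rn(\beta_0)/\rho(R\theta)\in[1/Y,Y]$, and so $nw_i\le Ye^{R|g_i|}$. On $\{Y\le K\}$, therefore,
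\begin{equation}\label{eq:w}
\Rn(\beta_0)\asymp\cR_0,\qquad n\nm w_2^2\le K^3,\qquad\sum_iw_i|g_i|\le K^2 .
\end{equation}

\emph{Step 2: a bound for all separations.} We have $\beta^\top Z_i=(1-D)t_i+h^\top W_i$. Jensen's inequality and the definitions of $\Omega$ and $f_t$ in Lemma~\ref{lem:env} give
\begin{align*}
\cL_n(\beta)=\log\sum_iw_ie^{\ell(\beta^\top Z_i)-\ell(t_i)}
&\ge\sum_iw_i\big(\ell(\beta^\top Z_i)-\ell(t_i)\big)\\
&\ge D\sum_iw_i\Omega(t_i)+\sum_iw_if_{t_i}(h^\top W_i).
\end{align*}
Since $\Omega(t)\ge(|t|-1)/16$, \eqref{eq:w} gives $\sum_iw_i\Omega(t_i)\ge(R\theta-RK^2-1)/16$.

Now condition on $(g_i)_i$. By Lemma~\ref{lem:env}, the last sum has conditional mean at least $-25\nm h_2^2\ge-50R^2D$. Apply Lemma~\ref{lem:process} with $V_i=W_i$, $f_i=w_if_{t_i}$ and $L=1$. With conditional probability at least $1-e^{-x}/2$, the sum is within $C\sqrt n\nm w_2J$ of its mean for all $h$. Using \eqref{eq:w} again, we obtain a constant $C_1$ such that
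\begin{equation}\label{eq:large}
\cL_n(\beta)\ge(R\theta/16-C_1)D-C_1J\qquad\text{for all }\beta\in B^+ .
\end{equation}
Let $\theta_1:=1\vee(32C_1/R)$. If $\theta\ge\theta_1$, then $(R\theta/16-C_1)D\ge R\theta D/32\ge c\cL(\beta)$ by Proposition~\ref{prop:geom}, and \eqref{eq:goal} holds.

\emph{Step 3: the case $\theta<\theta_1$.} Here $\cR_0\ge c$, and \eqref{eq:w} gives $c_2\le\Rn(\beta_0)\le1$ for a constant $c_2$. Apply Lemma~\ref{lem:process} without conditioning, with $V_i=Z_i$, $f_i(y)=(\rho(t_i+y)-\rho(t_i))/n$, Lipschitz constants $1/n$ and $L^2=1+\theta_1^2$. With probability at least $1-e^{-x}/2$,
\[
\Rn(\beta)-\Rn(\beta_0)\ge\cE(\beta)-C_2J\qquad\text{for all }\beta\in B^+ .
\]
If $C_2J\le c_2/2$, then, because $0\le\cE(\beta)\le1$,
\[
\cL_n(\beta)\ge\log\big(1+\cE(\beta)-C_2J/c_2\big)\ge\tfrac12\cE(\beta)-2C_2J/c_2 .
\]
As $\cE(\beta)\ge\cR_0\cL(\beta)$, this gives \eqref{eq:goal}. If instead $C_2J>c_2/2$, then $\cL(\beta)+C_1\le C\le CJ$, and \eqref{eq:large} gives $\cL_n(\beta)\ge-C_1-C_1J\ge\cL(\beta)-CJ$.
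\end{proof}

The next lemma separates the gain along $u$ from the noise in the orthogonal directions. It is what keeps factors of $\theta$ out of the fluctuation term in Step~2 above.

\begin{lem}\label{lem:env}
For $t,y\in\RR$, let
\[
\Omega(t):=\frac{t^2}{16(1+|t|)},\qquad
f_t(y):=\min_{0\le D\le1}\big\{\ell((1-D)t+y)-\ell(t)-D\,\Omega(t)\big\}.
\]
Then $f_t$ is $1$-Lipschitz, $f_t(0)=0$, and $f_t(y)\ge\ell'(t)y-25y^2$.
\end{lem}

\begin{proof}
A minimum of $1$-Lipschitz functions is $1$-Lipschitz. Since $f_{-t}(-y)=f_t(y)$, we may assume that $t\ge0$. Fix $D$ and let $t'=(1-D)t$. By Lemma~\ref{lem:loss} and the concavity of $r/(1+r)$,
\[
\ell(t')-\ell(t)\ge\int_{t'}^t\frac{r\,dr}{4(1+r)}\ge\frac{Dt}2\cdot\frac t{4(1+t)}=2D\,\Omega(t).
\]
Since $0\le\psi\le1$ on $\RR_+$ and $|\ell''|\le2$,
\[
|\ell'(t')-\ell'(t)|^2\le2Dt\,\big((2t)\wedge1\big)\le\frac{6Dt^2}{1+t}=96D\,\Omega(t).
\]
Hence $|\ell'(t')-\ell'(t)|\,|y|\le D\,\Omega(t)+24y^2$. Taylor's formula now gives
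\[
\ell(t'+y)\ge\ell(t')+\ell'(t')y-y^2\ge\ell(t)+D\,\Omega(t)+\ell'(t)y-25y^2 .
\]
This is the lower bound. It implies $f_t(0)\ge0$, and the choice $D=0$ gives $f_t(0)\le0$.
\end{proof}

\subsection{Further technical lemmas}

\begin{lem}\label{lem:loss}
For $t\ge0$,
\[
\frac{1+t}{1+e^t}\le\rho(t)\le(1+t)e^{-t},\qquad\frac t{4(1+t)}\le\psi(t)\le1 .
\]
On $\RR$, we have $|\rho'|\vee|\rho''|\le\rho\le\log2$ and $|\ell''|\le2$, and $\rho'''$ is bounded.
\end{lem}

\begin{proof}
The bounds on $\rho$ follow from $y/(1+y)\le\log(1+y)\le y$. Let $v(t)=e^t/(1+e^t)^2$, so that $v'=-v\tanh(t/2)$, and $e^{-t}/4\le v(t)\le1/(1+e^t)$ for $t\ge0$. Direct computation gives $\rho'=-tv$ and $\rho''=(t\tanh(t/2)-1)v$. The bounds on $\rho'$, $\rho''$, $\rho'''$ and $\psi=tv/\rho$ follow, as does $\rho\le\rho(0)=\log2$. Finally, $\ell''=\rho''/\rho-\psi^2$.
\end{proof}

\begin{lem}\label{lem:process}
Let $(V_i,f_i)_{i\le n}$ be independent pairs, where $V_i\in\RR^d$ and $f_i:\RR\to\RR$ is $w_i$-Lipschitz with $f_i(0)=0$, for deterministic $w_i>0$. Assume that $\E\cosh(v^\top V_i)\le e^{L^2\nm v_2^2/2}$ for all $v$. For $\gamma>0$ and $x\ge1$, with probability at least $1-e^{-x}/2$, every $h\in\RR^d$ satisfies
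\[
\Big|\sum_i\big(f_i(h^\top V_i)-\E f_i(h^\top V_i)\big)\Big|\le CL\nm w_2\Big(\nm h_\omega+\gamma\nm h_2^2+\frac x\gamma\Big),
\]
where $C$ is a numerical constant.
\end{lem}

The assumption holds for $V_i=Z_i$ when $L^2\ge1+\theta^2$, since $\E\cosh(v^\top Z_i)=\cosh(v^\top a)e^{\nm v_2^2/2}$.

\begin{proof}
Let $G=(L\nm w_2)^{-1}\sum_i\epsilon_iw_iV_i$, with independent uniform signs $\epsilon_i$. Then $\E e^{v^\top G}\le e^{\nm v_2^2/2}$. Take a $1/2$-net of size at most $5^k$ in the unit sphere of each coordinate subspace of dimension $k$. A union bound gives
\[
\PP\Big(\sum_{j\le k}(G_j^*)^2>8y\Big)\le(5ed/k)^ke^{-y}\le e^{3k\omega_k^2-y}.
\]
Let $p\ge1$, take $y=4k\omega_k^2+p$ and sum over $k$. With probability at least $1-e^{-p}$, we have $\sum_{j\le k}(G_j^*)^2\le8(4k\omega_k^2+p)$ for all $k$. The sequence $k\omega_k^2$ is increasing; let $k_0$ be the number of its terms that are at most $p$. Then $\sum_{j\le k_0}(G_j^*)^2\le40p$, and $(G_j^*)^2\le40\omega_j^2$ for $j>k_0$. On this event,
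\begin{equation}\label{eq:lin}
|h^\top G|\le7\big(\nm h_\omega+\sqrt p\,\nm h_2\big)\qquad\text{for all }h .
\end{equation}

Let $\mathcal H_p=\{h:\nm h_\omega+\gamma\nm h_2^2\le p/\gamma\}$ and $U=\frac\gamma{14p}\sup_{\mathcal H_p}|h^\top G|$. For $y\ge1$, \eqref{eq:lin} with $py^2$ in place of $p$ gives $\PP(U>y)\le e^{-py^2}$. Hence $\E U^p\le2$. Symmetrize, and apply contraction conditionally on the pairs, with $\varphi_i(t)=f_i(t/w_i)$. The supremum over $\mathcal H_p$ of the left side in the lemma then has $L^p$ norm at most $CL\nm w_2\,p/\gamma$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-p}$.

Use this with $p=2^kx$ for all $k\ge1$, and note that $\sum_{k\ge1}e^{-2^kx}\le e^{-x}/2$. For a given $h$, the least $k\ge1$ such that $h\in\mathcal H_{2^kx}$ satisfies $2^kx/\gamma\le2(\nm h_\omega+\gamma\nm h_2^2+x/\gamma)$. The result follows.
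\end{proof}

The last lemma is a uniform bound on Hessians in the spirit of~\cite{MBM}, with no factor $\log n$.

\begin{lem}\label{lem:hess}
Let $\theta\le\bar\theta$, $x\ge\log(ed)$ and $sx\le n$. With probability at least $1-e^{-x}$, for all $\beta$ with $\nm\beta_1\le2R\sqrt s$ and all $h\in\RR^d$,
\[
\big|h^\top\nabla^2(\Rn-\cR)(\beta)\,h\big|\le C\sqrt{\frac{sx}n}\Big(\nm h_2^2+\frac{\nm h_1^2}s\Big),
\]
where $C$ depends only on $R$ and $\bar\theta$.
\end{lem}

\begin{proof}
Fix a unit vector $v$. Let $Y_i=v^\top Z_i$ and
\[
Q_v:=\sup_{\nm\beta_1\le2R\sqrt s}\Big|\frac1n\sum_i\big(Y_i^2\rho''(\beta^\top Z_i)-\E[Y_i^2\rho''(\beta^\top Z_i)]\big)\Big| .
\]
Separate the constant $\rho''(0)$ and symmetrize. Then apply contraction to the functions $t\mapsto Y_i^2(\rho''(t/Y_i^2)-\rho''(0))$, which are $\nm{\rho'''}_\infty$-Lipschitz. This gives
\[
\E Q_v\le\frac C{\sqrt n}+\frac{C\sqrt s}n\,\E\Big\lVert\sum_i\epsilon_iY_i^2Z_i\Big\rVert_\infty .
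\]
Write $Z_i=Y_iv+Z_i'$, where $Z_i'$ is independent of $Y_i$. The first part contributes at most $\E|\sum_i\epsilon_iY_i^3|\le C\sqrt n$ to the last expectation. Given $(Y_i)_i$, each coordinate of $\sum_i\epsilon_iY_i^2Z_i'$ is sub-Gaussian with variance factor $(1+\theta^2)\sum_iY_i^4$. So the second part contributes at most $C\sqrt{n\log(2d)}$. Thus $\E Q_v\le C\sqrt{sx/n}$.

Since $|\rho''|\le1$, the $i$-th increment of the Doob martingale of $Q_v$ is at most $(Y_i^2+\E Y_i^2)/n$ in absolute value. Its conditional Laplace transform at $t$ is therefore at most $e^{Ct^2/n^2}$ for $|t|\le cn$. By Chernoff's bound and $sx\le n$, we have $Q_v\le C\sqrt{sx/n}$ with probability at least $1-e^{-7sx}$.

Take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $k=(2s)\wedge d$, with at most $(9d)^{2s}\le e^{6sx}$ points in total. With probability at least $1-e^{-x}$, for all admissible $\beta$, every $k\times k$ principal submatrix of $\nabla^2(\Rn-\cR)(\beta)$ then has operator norm at most $C\sqrt{sx/n}$. Finally, split $h$ into blocks $h^{[1]},h^{[2]},\dots$ of $s$ coordinates, in decreasing order of magnitude. We have $\sum_l\nm{h^{[l]}}_2\le\nm h_2+\nm h_1/\sqrt s$, and expanding the quadratic form over pairs of blocks gives the result.
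\end{proof}

\end{document}
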